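# Repulsive Multinoulli Extension: The Approximation Threshold of Vendi Score Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Vendi score of a data set is the exponential of the entropy of its normalized kernel spectrum. It is widely used to measure diversity. Its logarithm can be treated by submodular methods, but a constant-factor guarantee for the logarithm allows a polynomial loss in the score. We determine how well the score itself can be maximized. For selecting $k$ distinct items, the optimal polynomial-time ratio is $e^{-1/2}\approx0.607$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For the score of order $q\in(1,2]$, the optimal ratio is $C_q^{-1/(q-1)}$, where $C_q$ is the Catalan number of real index $q$. The same thresholds hold for partition constraints with any fixed number of blocks. Under an arbitrary matroid, we obtain the ratio $0.563$ for $q=1$ and the optimal ratio $1/2$ for $q=2$. Our extension resembles the Multinoulli Extension of Zhang et al. We let the draws repel one another through a determinantal kernel, and prove that enlarging the kernel in the Loewner order never decreases the extension. This gives one rounding scheme that attains the Marchenko–Pastur value of every regularized log-determinant simultaneously.

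## I. Introduction

Data curation, active search and the evaluation of generative models all need to count the effectively different items in a collection. The Vendi score [2] does this from a similarity kernel alone. It equals $k$ on $k$ orthogonal items and $1$ on $k$ identical items. Replacing Shannon entropy by Rényi entropy gives a score of each order $q$ [3], and order two is the mode count of [4]. These scores are increasingly used as objectives for subset selection [5], [6].

The available theory goes through submodularity. On sets of a fixed size, the logarithm of the Vendi score agrees with a submodular spectral function [6], [7]. However, a $c$-approximation of the logarithm certifies only the score $\mathrm{OPT}^c$, which may be a factor $k^{1-c}$ below the optimum. We know of no earlier constant-factor guarantee for the Vendi score itself.

> **Q1:** Can the Vendi score be maximized within a constant factor under partition or matroid constraints?

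Zhang et al. [1] handle non-submodular objectives through the Multinoulli Extension (ME). Their idea is to fix a sampling procedure, optimize its expected value, and express the derivatives of this value as expected discrete differences of the objective. For spectral entropies, the matrix of second differences turns out to be negative semidefinite. The expected value under Poisson sampling, an analogue of the ME, is therefore concave, which leads to an answer to Q1.

Independent draws are wasteful here, since they hit some directions repeatedly and miss others.

> **Q2:** What is the best ratio attainable in polynomial time?

Zhang et al. also show that, for monotone objectives, drawing without replacement is at least as good as drawing with replacement. We prove a geometric counterpart, in which draws avoid the *directions* already chosen. Spectral entropy is an integral of $\log\det(I+G_S/t)$ over all scales $t>0$, and each scale favors a different sampler. Our comparison shows that a single, most repulsive sampler serves all scales. Together with a matching reduction, this answers Q2.

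**Table I. Guarantees for the Vendi score of order $q$, omitting an arbitrarily small $\epsilon$.**

| Method | Constraint | $q=1$ | $1<q\le2$ |
|---|---|---|---|
| Any $c$-approximation of the logarithm | any | $\mathrm{OPT}^c$ | $\mathrm{OPT}^c$ |
| Independent draws (Theorem 4) | matroid | $0.563\,\mathrm{OPT}$ | $\beta_q\mathrm{OPT}$, with $\beta_2=1/2$ |
| Corollary 1 | cardinality, or a fixed number of blocks | $e^{-1/2}\mathrm{OPT}$ | $C_q^{-1/(q-1)}\mathrm{OPT}$ |
| Hardness (Theorem 5) | cardinality | $e^{-1/2}\mathrm{OPT}$ | $C_q^{-1/(q-1)}\mathrm{OPT}$ |

**Our Contributions.**

1. We define the Repulsive Multinoulli Extension and prove that it is monotone in its kernel.
2. We round any fractional selection to a set of distinct items, with the prescribed marginals and with a Marchenko–Pastur guarantee at every scale.
3. We derive the approximation algorithms in Table I.
4. We prove a matching hardness result.

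## II. Related Work

**Spectral Diversity:** Friedland and Gaubert [7] proved that entropy and several other spectral functions of principal submatrices are submodular. Bilmes, Bhatt and Das [6] study the Vendi score and related functions through submodularity, weak submodularity and greedy selection. The general guarantees for weakly submodular objectives [1], [8] need monotonicity and a positive submodularity ratio. The Vendi score is not monotone.

**Poisson Ratios:** For concave functions of *scalar* loads, Poisson distributions govern the approximation ratios of Barman, Fawzi and Fermé [9]. Makarychev and Sviridenko [10] obtain Poisson moments for convex costs. Dughmi, Roughgarden and Yan [11] optimize a concave Poisson rounding for sums of matroid rank functions. Theorem 4 is a matrix analogue of these results. In our tight bounds, the Marchenko–Pastur law takes the place of the Poisson law.

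**Determinantal Rounding:** Nikolov [12] rounds a spectral relaxation of subdeterminant maximization. Dereziński, Liang and Mahoney [13] use the union of a determinantal sample and an independent sample for Bayesian design, and our sampler has this form. Their analysis concerns one regularizer at a time. The new step here is to control all scales with the same sample.

## III. Notations and Preliminaries

**Notations:** The input is a positive semidefinite $n\times n$ matrix $G$ with unit diagonal, that is, the Gram matrix of unit vectors $v_1,\dots,v_n$. For $x\in\mathbb R_+^n$, let $A(x)=\sum_ix_iv_iv_i^\top$. We identify sets with their indicator vectors. The principal submatrix $G_S$ and the matrix $A(S)$ have the same nonzero eigenvalues. For $g:\mathbb Z_+^n\to\mathbb R$, let $D_ig(N)=g(N+\mathbf e_i)-g(N)$. The vector $\mathrm{Poi}(x)$ has independent Poisson coordinates with means $x_i$. Logarithms are natural, and algorithms are stated in real arithmetic.

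**Vendi Score Maximization:** Put
$$\varphi_q(s)=\frac{s-s^q}{q-1},\qquad \varphi_1(s)=-s\log s,\qquad f_q(N)=\operatorname{tr}\varphi_q(A(N)).$$
For $|S|=k$, the Vendi scores are
$$\mathrm{VS}_1(S)=k\,e^{f_1(S)/k},\qquad \mathrm{VS}_q(S)=k\left(\tfrac1k\operatorname{tr}G_S^q\right)^{1/(1-q)}.$$
They lie in $[1,k]$ and are nonincreasing in $q$. Given a partition $V_1,\dots,V_J$ of $[n]$ and budgets $k_j\le|V_j|$ with sum $k$, the problem is
$$\mathrm{OPT}=\max\{\mathrm{VS}_q(S):\ |S\cap V_j|=k_j\ \text{ for all }j\}.\tag{1}$$
The case $J=1$ is the cardinality constraint. In the matroid version, $S$ ranges over the bases of a matroid of rank $k$. We write $O$ for an optimal set and $\mathcal P$ for the convex hull of the feasible sets.

**Decomposition into Scales:** Let $\ell_t(N)=\log\det(I+A(N)/t)$. For $0<q<2$ and $c_q=q/(\Gamma(q)\Gamma(2-q))>0$,
$$\varphi_q(s)=c_q\int_0^\infty\big[\log(1+s/t)-s\log(1+1/t)\big]\,t^{q-1}\,dt.\tag{2}$$
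Indeed, both sides vanish at $s=0$ and $s=1$, and both have second derivative $-qs^{q-2}$.

**Determinantal Samples** [14]**:** Let $0\preceq K\preceq I$ and $B\sim\mathrm{DPP}(K)$. Then
$$\mathbb E\prod_{i\in B}s_i=\det\big(I+\operatorname{diag}(s-\mathbf 1)K\big).$$
In particular, $\Pr[i\in B]=K_{ii}$, and distinct indicators have covariance $-K_{ij}^2$. If $K=E\operatorname{diag}(z)E^\top$ with $E$ orthogonal, then
$$\Pr[B]=\sum_{H:\,|H|=|B|}\det(E_{B,H})^2\prod_{j\in H}z_j\prod_{j\notin H}(1-z_j).\tag{3}$$
One can sample $B$ in polynomial time by successive multinoulli draws, projecting out each chosen direction.

**Marchenko–Pastur Law:** The law $\mathrm{MP}_\lambda$ has mean $\lambda$. For $g(0)=0$ it satisfies
$$\int g\,d\mathrm{MP}_\lambda=\frac\lambda\pi\int_0^{2\pi}\frac{g(s)}s\sin^2\theta\,d\theta,\qquad s=|1+\sqrt\lambda\,e^{i\theta}|^2.\tag{4}$$
For $\lambda,t>0$, let $z_t(\lambda)\in(0,\min\{1,\lambda\})$ solve $(1-z)(\lambda-z)=tz$, and put $z_t(0)=0$. With $z=z_t(\lambda)$, the Verdú–Shamai formula [15] reads
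$$m_t(\lambda):=\int\log(1+s/t)\,d\mathrm{MP}_\lambda=-\log(1-z)-\lambda\log(1-z/\lambda)-z.\tag{5}$$
Let $\eta(z)=-(1-z)\log(1-z)$. Differentiating in $z$ shows that
$$m_t(\lambda)=\max_{0\le z\le\min\{1,\lambda\}}\Big[z\log\frac\lambda{tz}+\eta(z)+\lambda\eta(z/\lambda)-z\Big],\tag{6}$$
with maximizer $z_t(\lambda)$. The bracket is jointly concave in $(\lambda,z)$, so $m_t$ is concave. By (2), so is $\psi_q(\lambda):=\int\varphi_q\,d\mathrm{MP}_\lambda$. Finally, set
$$C_q=\int s^q\,d\mathrm{MP}_1=\frac{\Gamma(2q+1)}{\Gamma(q+1)\Gamma(q+2)},\qquad \alpha_q=C_q^{-1/(q-1)},\qquad\alpha_1=\lim_{q\to1}\alpha_q=e^{-1/2}.$$

## IV. Repulsive Multinoulli Extension

The ME draws $k_j$ items independently from a prior on each block $V_j$. Our extension has a kernel that controls how strongly its draws repel.

**Definition 1.** Let $g:\mathbb Z_+^n\to\mathbb R$ have polynomial growth. For $0\preceq K\preceq I$ and $x\ge\operatorname{diag}K$, the *Repulsive Multinoulli Extension* of $g$ is
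$$F_g(x,K)=\mathbb E\,g(B+Z),$$
where $B\sim\mathrm{DPP}(K)$ and $Z\sim\mathrm{Poi}(x-\operatorname{diag}K)$ are independent.

**Remark 1.** The mean of $B+Z$ is $x$ for every $K$. For $x\in\mathcal P$ and $K=0$, block $j$ makes $\mathrm{Poi}(k_j)$ independent draws from the prior $(x_i/k_j)_{i\in V_j}$. This is the Poissonized ME. For unit budgets, the block-diagonal kernel with entries $\sqrt{x_ix_{i'}}$ inside each block gives exactly the ME of [1].

### A. Concavity and Monotonicity in the Kernel

Call $g$ *discretely concave* if the matrix $(D_iD_jg(N))_{i,j}$ is negative semidefinite for every $N$.

**Theorem 1** (Proof in Appendix A).

1. For $t>0$ and $0<q\le2$, the functions $\ell_t$ and $f_q$ are discretely concave, and all their second differences are nonpositive.
2. If $g$ is discretely concave, then $F_g(x,0)$ is concave in $x$.
3. If $g$ is discretely concave, $0\preceq K'\preceq K\preceq I$ and $x\ge\operatorname{diag}K$, then $F_g(x,K)\ge F_g(x,K')$.

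**Remark 2.** Part 2 is the Poissonized form of the second-derivative formula in [1]. Part 3 does not follow from comparing pairwise correlations, because $|K_{ij}|$ can be smaller than $|K'_{ij}|$.

### B. Determinantal Rounding without Replacement

> **Algorithm 1: Repulsive Rounding**
>
> **Input:** $G$ and $x\in[0,1]^n$.
> 1. Diagonalize $\operatorname{diag}(x)^{1/2}G\operatorname{diag}(x)^{1/2}=E\operatorname{diag}(\lambda)E^\top$.
> 2. Set $K=E\operatorname{diag}(\min\{\lambda_j,1\})E^\top$ and draw $B_0\sim\mathrm{DPP}(K)$.
> 3. Independently put each $i$ in $T$ with probability $a_i=(x_i-K_{ii})/(1-K_{ii})$, where $0/0=0$.
> 4. Return $S=B_0\cup T$.

**Theorem 2** (Proof in Appendix B). The output of Algorithm 1 satisfies $\Pr[i\in S]=x_i$, and its indicators have nonpositive pairwise covariances. For all $t>0$ and $0<q<2$,
$$\mathbb E\,\ell_t(S)\ge\operatorname{tr}m_t(A(x)),\qquad \mathbb E\,f_q(S)\ge\operatorname{tr}\psi_q(A(x)).$$

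**Remark 3.** The algorithm depends on neither $t$ nor $q$. The kernel suited to scale $t$ has eigenvalues $z_t(\lambda_j)\le\min\{\lambda_j,1\}$. Theorem 1 lets the analysis pass to this smaller kernel separately at each scale.

## V. Algorithms for Vendi Score Maximization

### A. Cardinality and Partition Constraints

Theorem 2 supplies a concave lower bound on the value of the rounded set, so we maximize that bound.

> **Algorithm 2: Repulsive Selection**
> 1. Find $x\in\mathcal P$ maximizing the concave function $\operatorname{tr}\psi_q(A(x))$ within additive error $\epsilon k$.
> 2. Round $x$ to $S$ by Algorithm 1.
> 3. Delete arbitrary items from overfull blocks, then add arbitrary unused items to underfull blocks. Return the resulting feasible set $\widehat S$.

The next lemma bounds what the relaxation loses at an integral solution.

**Lemma 1** (Proof in Appendix C). For all $\lambda\ge0$ and $1<q<2$,
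$$M_q(\lambda):=\int s^q\,d\mathrm{MP}_\lambda\le C_q\Big[\lambda^q-\frac{q-1}2(\lambda-1)\Big],\qquad\psi_1(\lambda)\ge\varphi_1(\lambda)-\frac12.$$

**Theorem 3** (Proof in Appendix C). For problem (1), Algorithm 2 runs in polynomial time. For $q=1$,
$$\mathbb E\log\mathrm{VS}_1(\widehat S)\ge\log\mathrm{OPT}-\tfrac12-\epsilon-(1+\log k)\sqrt{J/k}.$$
For $1<q<2$,
$$\mathbb E\,\mathrm{VS}_q(\widehat S)\ge\Big((C_q+\epsilon)^{1/q}+\sqrt J\,k^{1/2-1/q}\Big)^{-q/(q-1)}\mathrm{OPT}.$$

### B. General Matroids

With many small blocks, the repair step can be costly. Independent draws then remain useful. For $\zeta\sim\mathrm{Poi}(1)$, define
$$\beta_q=(\mathbb E\zeta^q)^{1/(1-q)},\qquad\beta_1=e^{-\mathbb E[\zeta\log\zeta]}>0.563.$$

**Theorem 4** (Proof in Appendix C). Fix $0<q\le2$. For any matroid and any $\epsilon>0$, a randomized algorithm running in time $\mathrm{poly}(n,1/\epsilon)$ returns a base $S$ with $\mathbb E\,\mathrm{VS}_q(S)\ge(\beta_q-\epsilon)\mathrm{OPT}$.

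Note that $\beta_2=\alpha_2=1/2$. For $1\le q<2$, the repair terms in Theorem 3 vanish as $k$ grows, and bounded $k$ can be handled by enumeration. This gives the following.

**Corollary 1.** For fixed $q\in[1,2]$, $J$ and $\epsilon>0$, problem (1) has a randomized polynomial-time $(\alpha_q-\epsilon)$-approximation.

**Remark 4.** Suppose that $x$ spreads one unit of mass over many copies of each of $k$ orthonormal vectors. Independent draws produce asymptotically Poisson eigenvalues and the ratio $\beta_1$. Algorithm 1 chooses exactly one copy of each vector.

## VI. Hardness of Vendi Score Maximization

**Theorem 5** (Proof in Appendix D). Fix $0<q\le2$ and $\epsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm attains the expected ratio $\alpha_q+\epsilon$ under a cardinality constraint.

The reduction replaces each set of a hard coverage instance by a random orthonormal basis of a coordinate subspace. An exact cover gives $k$ orthonormal items. In the other case, every selection does essentially no better than the Marchenko–Pastur law.

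## VII. Conclusion

Corollary 1 and Theorem 5 identify $\alpha_q$ as the approximation threshold for every order $q\in[1,2]$, under a cardinality constraint or a fixed number of blocks. For the standard Vendi score, it is $e^{-1/2}$. We have not determined the threshold for $q<1$, or for general matroids when $q<2$. In those cases our results place it between $\beta_q$ and $\alpha_q$.

## Appendix A. Proof of Theorem 1

**1)** Fix $N$. Put $w_i=(tI+A(N))^{-1/2}v_i$ and
$$c_{ij}=\frac{\langle w_i,w_j\rangle}{\sqrt{(1+\|w_i\|^2)(1+\|w_j\|^2)}}.$$
The matrix determinant lemma gives, also when $i=j$,
$$D_iD_j\ell_t(N)=\log(1-c_{ij}^2)=-\sum_{r\ge1}c_{ij}^{2r}/r\le0.$$
The matrix $(c_{ij})$ is positive semidefinite. By the Schur product theorem, so are its entrywise powers. This proves the claim for $\ell_t$. The claim for $f_q$ follows from (2), and by continuity at $q=2$.

**2)** For $Z\sim\mathrm{Poi}(x)$, we have $\partial_i\partial_j\mathbb Eg(Z)=\mathbb E\,D_iD_jg(Z)$. Hence the Hessian is negative semidefinite.

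**3)** By continuity, assume $0\prec K'\preceq K\prec I$. Let $\Delta=K-K'$ and $K_\sigma=K'+\sigma\Delta$. Put $W=\operatorname{diag}(s)$ and $Y=W-I$. The generating function of $B+Z$ under $(x,K_\sigma)$ is
$$\Phi_\sigma(s)=\det(I+YK_\sigma)\,\Pi_\sigma(s),\qquad\Pi_\sigma(s)=\exp\sum_i\big(x_i-(K_\sigma)_{ii}\big)(s_i-1).$$
For $s$ near $\mathbf 1$,
$$\partial_\sigma\log\Phi_\sigma=\operatorname{tr}\big[(I+YK_\sigma)^{-1}Y\Delta\big]-\operatorname{tr}[Y\Delta]=-\operatorname{tr}\big[YK_\sigma(I+YK_\sigma)^{-1}Y\Delta\big].$$
Let $Q=K_\sigma^{-1}-I\succ0$. Since $I+YK_\sigma=(Q+W)K_\sigma$, we obtain
$$\partial_\sigma\Phi_\sigma=-\det(K_\sigma)\,\Pi_\sigma(s)\sum_{i,j}\Delta_{ij}(s_i-1)(s_j-1)\operatorname{adj}(Q+W)_{ij}.$$

For $H\subseteq[n]$, let $R^H$ be the adjugate of the principal submatrix $Q_{[n]\setminus H}$, padded with zeros, and let $R^{[n]}=0$. Each $R^H$ is positive semidefinite. Expanding the determinants in
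$$u^\top\operatorname{adj}(Q+W)u=\det(Q+uu^\top+W)-\det(Q+W)$$
in the variables $s_i$ shows that $\operatorname{adj}(Q+W)=\sum_HR^H\prod_{i\in H}s_i$.

Multiplying a generating function by $s_i-1$ corresponds to applying $D_i$ to the test function. Thus, with $Z\sim\mathrm{Poi}(x-\operatorname{diag}K_\sigma)$,
$$\partial_\sigma F_g(x,K_\sigma)=-\det(K_\sigma)\sum_H\mathbb E\sum_{i,j}\Delta_{ij}R^H_{ij}\,D_iD_jg(H+Z).$$
The entrywise product of $\Delta$ and $R^H$ is positive semidefinite, and $g$ is discretely concave. So the derivative is nonnegative. ∎

## Appendix B. Proof of Theorem 2

We first prove a scalar inequality, which lets us use distinct items in place of a multiset. The *size-biased* version of a law $P_0$ with mean $y$ is the law $P_1(l)=lP_0(l)/y$.

**Lemma 2.** Let $a\in[0,1]$ and $\bar a=1-a$. Let $p,r>0$ satisfy $p+r\le1$, and put
$$P_0=a\,\delta_1+\bar a\,\mathrm{Poi}(r),\qquad y=a+\bar ar,\qquad x=y+\bar ap.$$
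Let $P_1$ be the size-biased version of $P_0$, and let $P=(1-p)P_0+pP_1$. Then
$$p\log y+\mathrm{KL}(P\|P_0)\ge p\log x+x\,\eta(p/x)-p.$$

*Proof.* The density of $P$ with respect to $P_0$ is $u(l)=1-p+pl/y$. Its mean under $\mathrm{Poi}(r)$ is $\mu=1-p+pr/y\le1$. The mean of $P$ is $x^*=(1-p)y+p+p\bar ar^2/y$. Therefore
$$x-x^*=p\bar ar(1-r/y)=\bar ar(1-\mu)\ge0.$$

Let $c=x/y$. On the two components of the mixture $P_0$, define a random variable $w$ as follows. On the component $\delta_1$, set $w=c$. On the Poisson component, set $w=\mu c^le^{-r(c-1)}$. Then $\mathbb E_0w=ac+\bar a\mu$. The inequality $u\log u\ge u\log w+u-w$ gives
$$\begin{aligned}
\mathrm{KL}(P\|P_0)&\ge x^*\log c+\bar a\mu\big(\log\mu-r(c-1)\big)+1-ac-\bar a\mu\\
&=x^*\log c-(c-1)(a+\bar a\mu r)+\bar a(\mu\log\mu-\mu+1)\\
&\ge x\log c-(c-1)y+(x-x^*)(c-1-\log c)\\
&\ge x\log(x/y)-x+y.
\end{aligned}$$
The third line uses $a+\bar a\mu r=y-(x-x^*)$. Finally, for fixed $x>p$, the expression $p\log y+x\log(x/y)-x+y$ is minimized over $y>0$ at $y=x-p$. Its value there is $p\log x+x\eta(p/x)-p$. ∎

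*Proof of Theorem 2.* Delete the items with $x_i=0$. We have $K_{ii}\le x_i$ and $\Pr[i\in S]=a_i+(1-a_i)K_{ii}=x_i$. For $i\ne j$, the covariance of the indicators is $-(1-a_i)(1-a_j)K_{ij}^2\le0$.

Fix $t>0$. Define
$$z_j=z_t(\lambda_j),\qquad K'=E\operatorname{diag}(z)E^\top\preceq K,\qquad p_i=K'_{ii}>0,\qquad r_i=K_{ii}-p_i>0.$$
Let $B\sim\mathrm{DPP}(K')$, and denote its law by $\pi$. Let $P_0^i,P_1^i,P^i,y_i$ be the objects of Lemma 2 for $(a_i,p_i,r_i)$. The number $x$ in that lemma is then $x_i$.

**Step 1: Reducing the kernel.** Condition on $T$. The function $N\mapsto\ell_t(T+N|_{[n]\setminus T})$ is discretely concave, since its matrix of second differences is a principal submatrix of that of $\ell_t$, padded with zeros. Apply part 3 of Theorem 1 with mean vector $\operatorname{diag}K$. It gives $\mathbb E\ell_t(S)\ge\mathbb E\ell_t(\widetilde N)$, where
$$\widetilde N_i=\begin{cases}1,&i\in T,\\ \mathbf 1[i\in B]+\mathrm{Poi}(r_i),&i\notin T.\end{cases}$$

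Now average over $T$. Given $B$, the coordinates of $\widetilde N$ are independent. For $i\notin B$, the law of $\widetilde N_i$ is $P_0^i$. For $i\in B$, it is the mixture of $\delta_1$ and $1+\mathrm{Poi}(r_i)$ with weight $a_i$ on $\delta_1$. The law $P_1^i$ is the same mixture with weight $a_i/y_i\ge a_i$ on $\delta_1$, so it is stochastically smaller.

Given $B$, let $N$ have independent coordinates with laws $P_1^i$ on $B$ and $P_0^i$ elsewhere. Since $\ell_t$ is nondecreasing, $\mathbb E\ell_t(S)\ge\mathbb E\ell_t(N)$.

**Step 2: An entropy bound.** Let $P$ be the law of $N$, and let $P_0=\prod_iP_0^i$. By size-biasing,
$$\Pr[B\mid N]=\pi(B)\,\frac{P_0(N)}{P(N)}\prod_{i\in B}\frac{N_i}{y_i}.$$
The Cauchy–Binet formula gives $e^{\ell_t(N)}=\sum_B\det(G_B/t)\prod_{i\in B}N_i$. Apply Jensen's inequality to this sum with the weights $\Pr[B\mid N]$, and average over $N$:
$$\mathbb E\ell_t(N)\ge\mathbb E\log\frac{\det(G_B/t)}{\pi(B)}+\sum_ip_i\log y_i+\mathrm{KL}(P\|P_0).$$
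As $P_0$ is a product law, $\mathrm{KL}(P\|P_0)\ge\sum_i\mathrm{KL}(P^i\|P_0^i)$. Write $\widehat G=\operatorname{diag}(x)^{1/2}G\operatorname{diag}(x)^{1/2}$. Lemma 2 now yields
$$\mathbb E\ell_t(S)\ge\mathbb E\log\frac{\det(\widehat G_B/t)}{\pi(B)}+\sum_ix_i\eta(p_i/x_i)-\sum_ip_i.\tag{7}$$

**Step 3: Passing to eigenvalues.** By Cauchy–Binet,
$$\det(\widehat G_B/t)=\sum_{|H|=|B|}\det(E_{B,H})^2\prod_{j\in H}\frac{\lambda_j}t,\qquad\sum_{B:\,|B|=|H|}\det(E_{B,H})^2=1.$$
Compare the first expansion with (3), apply the log-sum inequality for each $B$, and sum over $B$. This gives
$$\mathbb E\log\frac{\det(\widehat G_B/t)}{\pi(B)}\ge\sum_{j:\lambda_j>0}\Big[z_j\log\frac{\lambda_j}{tz_j}+\eta(z_j)\Big].$$
Since $G_{ii}=1$, we have $x_i=\sum_j\lambda_jE_{ij}^2$. Hence $p_i/x_i$ is the average of the numbers $z_j/\lambda_j$ with weights $\lambda_jE_{ij}^2/x_i$. By concavity of $\eta$,
$$\sum_ix_i\eta(p_i/x_i)\ge\sum_{j:\lambda_j>0}\lambda_j\eta(z_j/\lambda_j).$$
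Also $\sum_ip_i=\sum_jz_j$. Substituting into (7) and using (6), we get
$$\mathbb E\ell_t(S)\ge\sum_jm_t(\lambda_j)=\operatorname{tr}m_t(A(x)).$$
The bound for $f_q$ follows by integrating as in (2), because $\mathbb E|S|=\operatorname{tr}A(x)$ and $\mathrm{MP}_\lambda$ has mean $\lambda$. ∎

## Appendix C. Analysis of the Algorithms

### Proof of Lemma 1

Let $\nu=q-1\in(0,1)$. By (4), $M_q(\lambda)=\lambda h(\lambda)$, where
$$h(\lambda)=\frac1\pi\int_0^{2\pi}|1+\sqrt\lambda\,e^{i\theta}|^{2\nu}\sin^2\theta\,d\theta.$$
Since $|\sin\theta|\le|1+\sqrt\lambda e^{i\theta}|$, dominated convergence shows that $h$ is continuously differentiable on $(0,\infty)$. Moreover, $h(\lambda)=\lambda^\nu h(1/\lambda)$ and $h(1)=C_q$. Differentiating this identity gives $h'(1)=\nu C_q/2$.

Let $b_l=\binom\nu l$. For $\lambda<1$, Parseval's identity gives
$$h(\lambda)=1+\sum_{l\ge1}(b_l^2-b_{l-1}b_{l+1})\lambda^l=1+\sum_{l\ge1}\frac{q\,b_{l-1}b_l}{l(l+1)}\lambda^l.$$
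For $l\ge2$ we have $b_{l-1}b_l<0$. So $h$ is concave on $[0,1]$, and there $h(\lambda)\le C_q[1-\nu(1-\lambda)/2]$.

For $\lambda\ge1$, it follows that
$$M_q(\lambda)=\lambda^qh(1/\lambda)\le C_q\big[\lambda^q-\tfrac\nu2\lambda^\nu(\lambda-1)\big]\le C_q\big[\lambda^q-\tfrac\nu2(\lambda-1)\big].$$
For $\lambda\le1$, we use $\lambda-\lambda^q\le\nu\lambda\log(1/\lambda)\le\nu(1-\lambda^2)/2$ to obtain
$$M_q(\lambda)\le C_q\big[\lambda-\tfrac\nu2\lambda(1-\lambda)\big]\le C_q\big[\lambda^q+\tfrac\nu2(1-\lambda)\big].$$

This proves the first inequality. For the second, subtract $\lambda$, divide by $\nu$, and let $\nu\downarrow0$. Since $C_q=1+\nu/2+O(\nu^2)$, the limit is $-\psi_1(\lambda)\le\lambda\log\lambda+\frac12$. ∎

### Proof of Theorem 3

The formulas above show that $\psi_q$ is Lipschitz on $[0,k]$ with a polynomial constant. For example, $\psi_1(\lambda)$ equals $-\lambda^2/2$ for $\lambda\le1$ and $-\lambda\log\lambda-\frac12$ for $\lambda\ge1$. The trace of a concave function is concave in its matrix argument, so step 1 is a polynomial-time convex program.

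Let $\xi=\sum_j\big||S\cap V_j|-k_j\big|$ be the number of repairs. By Theorem 2, $|S\cap V_j|$ has mean $k_j$ and variance at most $k_j$. Hence
$$(\mathbb E\xi^2)^{1/2}\le\sum_j\sqrt{k_j}\le\sqrt{Jk}.$$

**Case $q=1$.** Apply Lemma 1 to the $k$ eigenvalues of $G_O$. With Theorem 2, this gives
$$\mathbb Ef_1(S)\ge\operatorname{tr}\psi_1(G_O)-\epsilon k\ge f_1(O)-k/2-\epsilon k.$$
By Theorem 1, $f_1$ is submodular. It vanishes on the empty set and on singletons, so a deletion never decreases it. During the additions, all eigenvalues are at most $k$, and $\varphi_1'\ge-(1+\log k)$ on $(0,k]$. So each addition costs at most $1+\log k$. Thus $f_1(\widehat S)\ge f_1(S)-(1+\log k)\xi$, and the claim follows.

**Case $1<q<2$.** We have $\psi_q(\lambda)=(\lambda-M_q(\lambda))/(q-1)$. The $k$ eigenvalues of $G_O$ sum to $k$, so the linear terms in Lemma 1 cancel, and $\operatorname{tr}G_O^q\ge k$. Therefore
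$$\mathbb E\operatorname{tr}G_S^q\le\operatorname{tr}M_q(A(x))\le\operatorname{tr}M_q(G_O)+\epsilon k\le(C_q+\epsilon)\operatorname{tr}G_O^q.$$
In Schatten norm, $\|A(\widehat S)\|_q\le\|A(S)\|_q+\xi$. Minkowski's inequality gives
$$\big(\mathbb E\operatorname{tr}G_{\widehat S}^q\big)^{1/q}\le\Big((C_q+\epsilon)^{1/q}+\sqrt J\,k^{1/2-1/q}\Big)\big(\operatorname{tr}G_O^q\big)^{1/q}.$$
The claim follows from Jensen's inequality for the decreasing convex function $u\mapsto u^{1/(1-q)}$. ∎

### Proof of Theorem 4

Write $F(x)=F_{f_q}(x,0)$, which is concave by Theorem 1. For $Z\sim\mathrm{Poi}(x)$, the vector $(D_if_q(Z))_i$ is an unbiased gradient estimate with polynomially bounded second moment. Projected stochastic gradient ascent therefore finds $x\in\mathcal P$ with $\mathbb EF(x)\ge F(O)-\delta$ in time $\mathrm{poly}(n,1/\delta)$.

A concave sequence $g$ satisfies $g(l)\le g(0)+l(g(1)-g(0))$. Hence replacing $\mathrm{Poi}(x_i)$ by $\mathrm{Bernoulli}(x_i)$, one coordinate at a time, does not decrease the expectation of $f_q$. So the multilinear extension of $f_q$ at $x$ is at least $F(x)$. For any submodular function and any point of the base polytope, swap rounding returns a base whose expected value is at least the multilinear extension [16]. We obtain a base $S$ with $\mathbb Ef_q(S)\ge F(O)-\delta$.

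To bound $F(O)$, let $N_\sigma=\mathrm{Poi}((1-\sigma)\mathbf 1_O)+\zeta_\sigma\mathbf 1_O$, where $\zeta_\sigma\sim\mathrm{Poi}(\sigma)$ is an independent scalar. Since second differences are nonpositive,
$$\partial_\sigma\mathbb Ef_q(N_\sigma)=\mathbb E\Big[f_q(N_\sigma+\mathbf 1_O)-f_q(N_\sigma)-\sum_{i\in O}D_if_q(N_\sigma)\Big]\le0.$$
Thus $F(O)\ge\mathbb E\operatorname{tr}\varphi_q(\zeta G_O)$. The right side equals
$$f_1(O)-k\,\mathbb E[\zeta\log\zeta]\quad(q=1),\qquad\frac{k-\mathbb E[\zeta^q]\operatorname{tr}G_O^q}{q-1}\quad(q\ne1).$$
On sets of size $k$, the score $\mathrm{VS}_q$ is an increasing convex function of $f_q$. This function maps the value above to $\beta_q\mathrm{OPT}$. Since $\operatorname{tr}G_O^q\ge1$, the error $\delta$ changes the ratio by $O_q(\delta)$. Jensen's inequality completes the proof. ∎

## Appendix D. Proof of Theorem 5

We use two published results.

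**Coverage hardness** [17], [18]. Fix $\delta>0$. Given an integer $\tau$ and sets $X_1,\dots,X_L\subseteq[u]$ of size $u/\tau$, with $L\ge\tau$, it is NP-hard to distinguish between the following cases.

- **Yes:** some $\tau$ of the sets partition $[u]$.
- **No:** for every $l$, any $l$ sets cover at most $(1-e^{-l/\tau}+\delta)u$ points.

The statement in [18] has $1-(1-1/\tau)^l$, for $l$ up to any fixed multiple of $\tau$. Our form follows because bounded $\tau$ can be handled by enumeration, and the bound is vacuous for $l\ge\tau\log(1/\delta)$.

**Concentration** [19, Theorem 5.17]. Equip a product of copies of $\mathrm{SO}(D)$ with Haar measure and the $\ell_2$-sum of Frobenius distances. A $\Lambda$-Lipschitz function exceeds its mean by $s$ with probability at most $\exp(-(D-2)s^2/(24\Lambda^2))$.

**Construction.** Let $R=C L^2$ for a large integer constant $C$. Put $D=Ru/\tau$ and $k=Ru$. In $\mathbb R^{[u]\times[R]}$, let $I_c$ be the projection onto the $D$ coordinates $X_c\times[R]$. Choose a basis of its range by an independent Haar matrix $U_c\in\mathrm{SO}(D)$. The items are the $LD$ basis vectors, and the budget is $k$.

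In the Yes case there are $k$ orthonormal items, so $\mathrm{OPT}=k$ for every $q$.

Assume the No case and $q<2$. We show that, with high probability, every $k$-set has score at most $(\alpha_q+\epsilon/2)k$. Fix a set $S$ of $k$ indices before drawing the bases. Suppose it takes $\theta_cD$ vectors from basis $c$, so that $\sum_c\theta_c=\tau$. Fix $t>0$, and put
$$z=z_t(1),\qquad b=\frac t{1-z},\qquad y_c=\frac{\theta_cb}{b+1-\theta_c}\le\theta_c,\qquad Y_j=\sum_{c:\,j\in X_c}y_c.$$
With $\mathrm{kl}$ denoting binary relative entropy, substitution gives
$$\log(1+y_c/b)+\mathrm{kl}(\theta_c\|y_c)=\theta_c\log(1+1/b).\tag{8}$$

**Step 1: A first-moment bound.** Form $S'$ by taking each vector of basis $c$ independently with probability $y_c$. The determinant is affine in each rank-one summand, so
$$\mathbb E\,e^{\ell_t(S')}=\det\Big(I+\sum_cy_cI_c/t\Big)=\prod_{j\in[u]}(1+Y_j/t)^R.$$
The event that $S'$ takes exactly $\theta_cD$ vectors from each basis has probability at least $\prod_ce^{-D\,\mathrm{kl}(\theta_c\|y_c)}/(D+1)$. Conditioned on this event, $A(S')$ has the law of $A(S)$, by Haar invariance. Jensen's inequality then gives
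$$\frac1k\mathbb E\ell_t(S)\le\frac1u\sum_j\log(1+Y_j/t)+\frac1\tau\sum_c\mathrm{kl}(\theta_c\|y_c)+\frac{L\log(D+1)}k.\tag{9}$$

**Step 2: Using the coverage bound.** Let $Y=\sum_cy_cN_c$, with independent $N_c\sim\mathrm{Poi}(1/\tau)$. For $s>0$, select each set $X_c$ independently with probability $1-e^{-sy_c}$. The No condition and concavity of $1-e^{-l/\tau}$ imply
$$\frac1u\sum_j(1-e^{-sY_j})\le1-\exp\Big(-\frac1\tau\sum_c(1-e^{-sy_c})\Big)+\delta=\mathbb E[1-e^{-sY}]+\delta.$$
The left side is also at most $s$, because $\frac1u\sum_jY_j=\frac1\tau\sum_cy_c\le1$. Use the identity $\log(1+y/t)=\int_0^\infty(1-e^{-sy})e^{-st}\,ds/s$, applying the second bound for $s\le\delta$ and the first for $s>\delta$. This yields
$$\frac1u\sum_j\log(1+Y_j/t)\le\mathbb E\log(1+Y/t)+e_t(\delta),\qquad e_t(\delta)=\delta+\delta\int_\delta^\infty e^{-st}\frac{ds}s.\tag{10}$$
As $\delta\to0$, the error $e_t(\delta)$ tends to zero uniformly for $t$ bounded away from zero.

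**Step 3: A change of measure.** Let $P$ be the law of $(N_c)$. Let $P'$ be the product Poisson law with rates $1/(\tau(1+y_c/b))$. The Gibbs variational inequality and $\log w\le w-1$ give
$$\mathbb E\log\frac{t+Y}b\le\frac{t+\mathbb E_{P'}Y}b-1+\mathrm{KL}(P\|P')=\frac tb-1+\frac1\tau\sum_c\log(1+y_c/b).$$
Combining this with (8), (9) and (10),
$$\frac1k\mathbb E\ell_t(S)\le\log\frac bt+\frac tb-1+\log\Big(1+\frac1b\Big)+e_t(\delta)+\frac{L\log(D+1)}k.\tag{11}$$
Since $(1-z)^2=tz$, the first four terms sum to $-2\log(1-z)-z$. By (5), this is $m_t(1)$.

**Step 4: All selections at once.** Fix $\gamma>0$. For $0<t_0<t_1$, let
$$\Psi(S)=c_q\int_{t_0}^{t_1}\Big[\frac{\ell_t(S)}k-\log(1+1/t)\Big]t^{q-1}\,dt.$$
The bracket is nonpositive for every $t>0$, by Hadamard's inequality. So (2) gives $f_q(S)/k\le\Psi(S)$.

Choose $t_0,t_1$ so that the same integral, with $m_t(1)$ in place of $\ell_t(S)/k$, is at most $\psi_q(1)+\gamma$. Then choose $\delta$ small and $C$ large. Since $k\ge D\ge CL^2$, inequality (11) gives $\mathbb E\Psi(S)\le\psi_q(1)+2\gamma$.

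Replacing $(U_c)$ by $(U_c')$ changes $A(S)$ in trace norm by at most $2\sqrt D\sum_c\|U_c-U_c'\|_F$. It changes $\ell_t(S)$ by at most $1/t$ times as much. Hence $\Psi(S)$ is $O(\sqrt{LD}/k)$-Lipschitz, with a constant depending only on $q,t_0,t_1$. By concentration, for $C$ large enough,
$$\Pr\big[\Psi(S)>\psi_q(1)+3\gamma\big]\le\exp\big(-\Omega(\gamma^2D^2/L)\big)\le e^{-2LD}.$$
There are at most $2^{LD}$ selections. So with probability at least $1-e^{-LD}$, all of them satisfy $f_q(S)/k\le\psi_q(1)+3\gamma$.

The ratio $\mathrm{VS}_q(S)/k$ is a continuous increasing function of $f_q(S)/k$, and it equals $\alpha_q$ at $\psi_q(1)$. For small $\gamma$, we conclude that $\mathrm{OPT}\le(\alpha_q+\epsilon/2)k$. For $q=2$, use the instance for some $q'<2$ close to $2$, together with $\mathrm{VS}_2\le\mathrm{VS}_{q'}$ and continuity of $\alpha_q$.

Finally, suppose an algorithm has expected ratio $\alpha_q+\epsilon$. Scores never exceed $k$, so in the Yes case its output exceeds $(\alpha_q+3\epsilon/4)k$ with probability at least $\epsilon/4$. Repeated runs therefore distinguish the two cases. The gap is a constant fraction of $k$, so it survives computing the unit vectors to polynomially many bits. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
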